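\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Smooth Recursive Social Welfare Functions Satisfying Anonymity and Almost Weak Pareto}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider social welfare functions (SWFs) on infinite utility streams that satisfy anonymity and almost weak Pareto and are recursive: $W(x)=V(x_1,w)$, where $w=W(x_2,x_3,\cdots)$ and $V$ is non-decreasing in $w$.
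If the domain $Y\subset\R$ of one-period utilities is infinite, every such SWF coincides with leximin or leximax on the finite histories drawn from some infinite subset of $Y$ and followed by some fixed stream.
We use this to determine how regular the discount factor $\partial V/\partial w$ can be.
A continuously differentiable $V$ is attainable if and only if $Y$ contains no order-isomorphic copy of the integers.
A discount factor that is H\"older continuous in $w$, with one exponent for all utility levels, is attainable if and only if $Y$ is finite.
We also characterize the attainable level-dependent exponents below one.
Under weak Pareto, in contrast, $V$ can be infinitely differentiable in $w$ on every domain without a copy of the integers.
The two Pareto axioms therefore admit different domains for smooth recursive SWFs, although they admit the same domains for arbitrary SWFs.

\noindent \emph{Keywords:} \texttt{Anonymity,}\; \texttt{Almost weak Pareto,}\; \texttt{Leximin,}\; \texttt{Recursive social welfare function,}\; \texttt{Stationarity.}

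\noindent \emph{Journal of Economic Literature} Classification Numbers: \texttt{D60,}\; \texttt{D70,}\; \texttt{D90.}
\end{abstract}

\newpage
\section{Introduction}

A planner who evaluates infinite utility streams would like a criterion that is equitable, efficient, and consistent over time.
Since \citet{koopmans1960}, consistency over time has been put to work through a recursive equation
\begin{equation}
\label{E1}
W(x_1,x_2,\cdots)=V\big(x_1,W(x_2,x_3,\cdots)\big).
\end{equation}
Here $W$ is a real-valued social welfare function (SWF, henceforth), and the \emph{aggregator} $V(a,w)$ is non-decreasing in the continuation welfare $w$.
The derivative $\partial V/\partial w$ is the discount factor, which enters first-order conditions and comparative statics.

Whether equity and efficiency are compatible depends on the set $Y\subset\R$ of one-period utilities.
\citet{basu2003} showed that no SWF satisfies finite anonymity (AN, henceforth) and strong Pareto once $Y$ has two elements.
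\citet{dubey2011} showed that AN and weak Pareto (WP, henceforth) can be met exactly when no subset of $Y$ is ordered like the integers.
We call such domains $\Z$-free.
Recently, \citet{dubey2026a} obtained the same domains for almost weak Pareto (AWP, henceforth), which requires a strict ranking when nobody loses and all but finitely many generations gain.
Their SWF compares counts of generations lexicographically, and it is stationary.
Stationarity is hard to reconcile with equity \citep{asheim2021}, and a second recent possibility result, obtained by \citet{dubey2026b} on $Y=[0,1]$ under a restricted dominance axiom, is also lexicographic.

A bounded stationary SWF satisfies \eqref{E1} for some $V$.
The construction of \citet{dubey2026a} therefore raises two questions.
Is its lexicographic character forced by the axioms?
And can a SWF satisfying AN and AWP have a smooth aggregator, so that it has a well-behaved discount factor?
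We answer both.

We first prove (see Theorem \ref{T1}) that, when $Y$ is infinite, every recursive SWF satisfying AN and AWP contains a copy of leximin or of leximax.
More precisely, there are an infinite set $A\subset Y$ and a stream $x$ such that finite histories in $A$, followed by $x$, are ranked by one of these two rules.
We assume no continuity, monotonicity, or measurability of $W$, and no axiom of inequality aversion.

We then characterize the attainable smoothness.
On every $\Z$-free domain there is a SWF satisfying AN and AWP whose aggregator is jointly continuously differentiable, with a discount factor uniformly as close to one as desired (see Theorem \ref{T2}).
Now ask that the discount factor at utility level $a$ be H\"older continuous in $w$ with exponent $\tau(a)\in[0,1)$.
This is possible if and only if $Y$ is $\Z$-free and, for each $\varepsilon>0$, only finitely many levels have $\tau(a)\ge\varepsilon$ (see Theorem \ref{T3}).
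In particular, an aggregator that is twice continuously differentiable in $w$ is attainable if and only if $Y$ is finite.
The same holds for aggregators that are concave, convex, or non-expansive in $w$ (see Corollary \ref{C1}).
These impossibilities cover all SWFs, so no change of the welfare scale removes them.

Under WP, an aggregator that is infinitely differentiable in $w$ is attainable on every $\Z$-free domain (see Proposition \ref{P2}).
Smooth recursion thus separates WP from AWP.
The separation uses the fact that an aggregator need only be non-decreasing.
For strictly increasing aggregators, the two axioms are equivalent under AN and our impossibilities apply to both (see Remark \ref{R3}).

Our method rests on the observation that anonymity makes the maps $V(a,\cdot)$ commute on the range of $W$.
Much is known about commuting maps of an interval whose orbits are arranged lexicographically.
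Obstructions to their smoothness are due to \citet{kopell1970}, \citet{deroin2007}, \citet{kleptsyn2008}, and \citet{navas2013}.
Continuously differentiable examples go back to \citet{pixton1977} and \citet{tsuboi1995}, and \citet{kim2024} give a general construction that covers countable abelian groups.
We adapt arguments from these papers and indicate where we do so.
In that literature the lexicographic arrangement is a hypothesis.
The main step here is to derive it from the axioms, by a category argument with the conditions of \citet{hechler1974}.

Section \ref{sec:2} fixes the notation and the axioms, Section \ref{sec:3} contains the results, and Section \ref{sec:4} summarizes them.
Lemmas \ref{L3}, \ref{L4}, and \ref{L5} are proved in Appendix \ref{app}.

\section{Preliminaries and definitions}
\label{sec:2}

Let $\N=\{1,2,\cdots\}$ and $\N_0=\N\cup\{0\}$.
Throughout, $Y\subset\R$ is non-empty, $X=Y^{\N}$, and a SWF is a map $W:X\to\R$.
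For a finite history $s$ of elements of $Y$ and $x\in X$, the stream $(s,x)$ consists of $s$ followed by $x$.
The inequality $\ge$ between sequences is coordinatewise.
We write $p<_{\lex}p'$ if $p\ne p'$ and $p$ has the smaller entry at the first coordinate where they differ.

Let $G$ be the set of sequences in $\N_0^{\N}$ with finitely many non-zero terms, and let $e_j\in G$ be the $j$th unit vector.
Given utility levels $a_1,a_2,\cdots$ and $g\in G$, let $\langle g\rangle$ be the history made of $g_1$ copies of $a_1$, then $g_2$ copies of $a_2$, and so on.

\subsection{Domain Types}

A subset of $\R$ is \emph{well ordered} if it contains no strictly decreasing sequence, and \emph{reverse well ordered} if it contains no strictly increasing sequence.
It is \emph{$\Z$-free} if none of its subsets is order-isomorphic to $\Z$.
We use the following form of the decomposition in \citet[Lemmas 1 and 2]{dubey2026a}.

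\begin{lemma}
\label{L1}
Let $Y$ be $\Z$-free.
There is a \emph{pivot} $c\in[-\infty,\infty]$ such that $\{a\in Y:a\le c\}$ is well ordered and $\{a\in Y:a\ge c\}$ is reverse well ordered.
Each real $z<c$ is the left endpoint, and each real $z>c$ is the right endpoint, of a non-empty open interval disjoint from $Y$.
The closure $\overline Y$ is countable.
\end{lemma}

\begin{proof}
Let $c$ be the infimum of the limits of strictly decreasing sequences in $Y$, with $c=\infty$ if there are none.
A strictly decreasing sequence with terms at most $c$ would have a limit below $c$.
A strictly increasing sequence with terms at least $c$ would have a limit above that of some strictly decreasing sequence, and suitable tails of the two would form a copy of $\Z$.
This proves the first claim.
The second follows, since $Y$ cannot accumulate at $z<c$ from above or at $z>c$ from below.
Hence each point of $\overline Y\setminus\{c\}$ is an endpoint of one of the countably many components of $\R\setminus\overline Y$.
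\end{proof}

\subsection{Equity and Efficiency Axioms}

\begin{definition}[Anonymity]
A SWF satisfies AN if its value is unchanged by permutations of finitely many dates.
It is \emph{strongly anonymous} if its value is unchanged by all permutations of the dates.
\end{definition}

\begin{definition}[Efficiency]
A SWF $W$ satisfies WP if $W(x)>W(y)$ whenever $x_t>y_t$ for all $t$.
It satisfies AWP if $W(x)>W(y)$ whenever $x\ge y$ and $x_t>y_t$ for all but finitely many $t$.
It is \emph{monotone} if $x\ge y$ implies $W(x)\ge W(y)$.
\end{definition}

The only result we import is the following one.
Its statement depends only on the order type of $Y$.

\begin{lemma}[\citealp{dubey2011}]
\label{L2}
If some SWF on $Y^{\N}$ satisfies AN and WP, then $Y$ is $\Z$-free.
\end{lemma}

\subsection{Stationarity and Aggregators}

\begin{definition}[Stationarity]
A SWF $W$ is \emph{weakly stationary} if, for all $a\in Y$ and $x,y\in X$,
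\begin{equation*}
W(x)\ge W(y)\quad\Longrightarrow\quad W(a,x)\ge W(a,y).
\end{equation*}
It is \emph{stationary} if the converse implication also holds.
\end{definition}

\begin{definition}[Aggregator]
An \emph{aggregator} for $W$ is a map $V:Y\times I\to\R$, where $I$ is an interval containing $W(X)$, such that \eqref{E1} holds and each $V_a=V(a,\cdot)$ is non-decreasing.
A SWF is \emph{recursive} if it has an aggregator.
\end{definition}

A recursive SWF is weakly stationary, and it is stationary if every $V_a$ is strictly increasing.

For $\tau\in(0,1)$, a function on $I$ is \emph{of class $C^{1+\tau}$} if it is differentiable on the interior of $I$ and its derivative is H\"older continuous with exponent $\tau$ on each compact subset of the interior.
Class $C^{1+0}=C^1$ means continuous differentiability on the interior.
A function is \emph{non-expansive} if it is Lipschitz with constant one.
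A \emph{modulus} is a continuous, increasing, concave function $\Omega:[0,\infty)\to[0,\infty)$ with $\Omega(0)=0$.

\section{Recursive SWF satisfying Anonymity and Almost Weak Pareto}
\label{sec:3}

We begin with the ordinal structure that the axioms impose on an infinite domain, and derive from it an upper bound on smoothness.
We next construct SWFs that reach this bound.
Finally, we replace AWP by WP.

\subsection{Leximin and leximax on infinite domains}

\begin{theorem}
\label{T1}
Let $W$ be a weakly stationary SWF satisfying AN and AWP.
\begin{enumerate}
\item[(i)] Every strictly increasing sequence in $Y$ has a subsequence $a_1<a_2<\cdots$ for which there is $x\in X$ such that, for all $g,h\in G$,
\begin{equation*}
g<_{\lex}h\quad\Longrightarrow\quad W(\langle g\rangle,x)>W(\langle h\rangle,x).
\end{equation*}
\item[(ii)] Every strictly decreasing sequence in $Y$ has a subsequence $a_1>a_2>\cdots$ for which there is $x\in X$ such that, for all $g,h\in G$,
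\begin{equation*}
g<_{\lex}h\quad\Longrightarrow\quad W(\langle g\rangle,x)<W(\langle h\rangle,x).
\end{equation*}
\end{enumerate}
\end{theorem}

For histories of equal length, (i) is the leximin rule and (ii) is the leximax rule.
In (i), for example, lowering one generation from $a_2$ to $a_1$ cannot be offset by raising any finite number of generations from $a_2$ to any higher $a_j$.

\begin{proof}
Part (ii) follows by applying (i) to the SWF $x\mapsto-W(-x)$ on $(-Y)^{\N}$.
To prove (i), let $b_1<b_2<\cdots$ be the given sequence and let $M=\N^{\N}$.
For $m\in M$, let $x(m)$ be the non-decreasing stream in which $b_k$ occurs exactly $m_k$ times, and put $F(m)=-W(x(m))$.

\medskip\noindent\textbf{Step 1: an invariant order on $M$.}
For $g\in G$, the stream $x(m+g)$ is a finite permutation of $(s,x(m))$, where $s$ contains $g_k$ copies of each $b_k$.
Hence AN and weak stationarity give
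\begin{equation}
\label{E2}
F(m)\le F(n)\quad\Longrightarrow\quad F(m+g)\le F(n+g)\quad\text{for all }g\in G.
\end{equation}
Write $m\precsim n$ if $F(m+g)\le F(n+g)$ for some $g\in G$.
This relation is complete.
It is transitive, because by \eqref{E2} the sum of two witnesses $g$ is a witness for both comparisons.
Also by \eqref{E2},
\begin{equation}
\label{E3}
m\precsim n\quad\Longleftrightarrow\quad m+g\precsim n+g\qquad(g\in G).
\end{equation}
Its strict part $m\prec n$ means that $F(m+g)<F(n+g)$ for all $g\in G$.
In particular, $m\prec n$ implies $F(m)<F(n)$.

Write $m\ll n$ if $m\le n$ and $n_k\ge m_1+\cdots+m_{k+1}$ for all large $k$.
In that case $x(m)\ge x(n)$.
Moreover, if $x_t(m)=b_{k+1}$ with $k$ large, then $t\le m_1+\cdots+m_{k+1}\le n_k$, so $x_t(n)\le b_k$.
Thus AWP applies to $(s,x(m))$ and $(s,x(n))$ for every history $s$, and
\begin{equation}
\label{E4}
m\ll n\quad\Longrightarrow\quad m\prec n.
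\end{equation}

\medskip\noindent\textbf{Step 2: boxes.}
For $m\in M$ and $l\in\N$, define the \emph{box}
\begin{equation*}
B(m,l)=\{n\in M:n_k=m_k\text{ for }k\le l,\ \ n_k\ge m_k\text{ for }k>l\}.
\end{equation*}
If $n\in B(m,l)$ and $l'\ge l$, then $B(n,l')\subset B(m,l)$.
Call $S\subset M$ \emph{thin} if every box contains a box disjoint from $S$.

Countably many thin sets $S_1,S_2,\cdots$ cannot cover $M$.
Indeed, choose nested boxes $B(m^i,l_i)$ disjoint from $S_i$, with $l_i\to\infty$.
Each coordinate of $m^i$ is eventually constant, and the limit belongs to all these boxes.

We also need the following fact.
\begin{itemize}
\item[$(\ast)$] Let $n^1,n^2,\cdots\in M$ agree with $m$ on the first $l$ coordinates.
There is a box $B(m^{\ast},l)\subset B(m,l)$ each of whose elements $m'$ satisfies $n^i\prec m'+g^i$ for all $i$, where $g^i\in G$ vanishes on the first $l$ coordinates and $g^1=0$.
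\end{itemize}
To see this, put $m^{\ast}_k=m_k$ for $k\le l$ and $m^{\ast}_k=m_k+\sum_{i\le k}(n^i_1+\cdots+n^i_{k+1})$ for $k>l$.
Put $g^i_k=n^i_k$ for $l<k<i$ and $g^i_k=0$ otherwise.
Then $n^i\ll m'+g^i$, and \eqref{E4} applies.
In particular, if $n$ agrees with $m$ on the first $l$ coordinates, then $F>F(n)$ on some box inside $B(m,l)$.

\medskip\noindent\textbf{Step 3: two families of thin sets.}
For $j\in\N$, let
\begin{equation*}
A_j=\{m\in M:m+e_k\precsim m\text{ for all }k>j\}.
\end{equation*}
By \eqref{E3} and induction, $m+g\precsim m$ whenever $m\in A_j$ and $g\in G$ vanishes on the first $j$ coordinates.
We claim that $A_j$ is thin.
It suffices to consider a box $B(m,l)$ that meets $A_j$ and has $l\ge j$.
Let $\sigma\le\infty$ be the supremum of $F$ on $A_j\cap B(m,l)$, and choose $n^i$ in this set with $F(n^i)\to\sigma$.
Take the box $B(m^{\ast},l)$ given by $(\ast)$.
If it misses $A_j$, we are done.
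If it contains some $m'\in A_j$, then $n^i\prec m'+g^i\precsim m'$ for all $i$, so $F(m')\ge\sigma$.
Applying $(\ast)$ to $m'$ gives a box inside $B(m,l)$ on which $F>\sigma$, and this box misses $A_j$.

For rational $q$, let $E_q$ be the set of $m\in M$ such that $F(m)<q$ and, for every $l$, some $n\in M$ agreeing with $m$ on the first $l$ coordinates has $F(n)\ge q$.
If $B(m,l)$ meets $E_q$, then some $n$ agreeing with $m$ on the first $l$ coordinates has $F(n)\ge q$.
By $(\ast)$, there is a box inside $B(m,l)$ on which $F>q$, and this box misses $E_q$.
So $E_q$ is thin.

\medskip\noindent\textbf{Step 4: the subsequence.}
Fix $m$ outside all the sets $A_j$ and $E_q$.
Then $K=\{k:m\prec m+e_k\}$ is infinite.
Choose $k_1\in K$.
Given $k_j\in K$, choose a rational $q$ with $F(m)<q<F(m+e_{k_j})$.
Since $m\notin E_q$, there is $l\ge k_j$ such that $F(n)<q$ for all $n$ agreeing with $m$ on the first $l$ coordinates.
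Choose $k_{j+1}\in K$ with $k_{j+1}>l$.

Let $r$ be a finite sum of vectors $e_{k_i}$ with $i>j$, and let $r'$ be a finite sum of arbitrary vectors $e_{k_i}$.
Repetitions and empty sums are allowed.
Then
\begin{equation}
\label{E5}
m+r\ \prec\ m+r+e_{k_{j+1}}\ \precsim\ m+e_{k_j}\ \precsim\ m+e_{k_j}+r'.
\end{equation}
The middle relation follows from the choice of $l$, and the other two follow from $k_i\in K$ and \eqref{E3}.

Put $a_j=b_{k_j}$ and $x=x(m)$.
Let $g<_{\lex}h$, with first difference at $j$, and put $v=\sum_{i\le j}g_ie_{k_i}$.
Then $\sum_i g_ie_{k_i}=v+r$ and $\sum_i h_ie_{k_i}=v+e_{k_j}+r'$, with $r$ and $r'$ as above.
By \eqref{E3} and \eqref{E5}, $F(m+v+r)<F(m+v+e_{k_j}+r')$.
By AN, this says that $W(\langle g\rangle,x)>W(\langle h\rangle,x)$.
\end{proof}

\subsection{Limits on the regularity of the aggregator}

Part (b) of the next lemma is a variant of the generalized Kopell lemma of \citet[Th\'eor\`eme B]{deroin2007}, and we prove it with their random path argument.
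A proof is needed because our maps need not be invertible and are known to commute only on one orbit.

\begin{lemma}
\label{L3}
Let $I$ be an interval, and let $w:G\to I$ satisfy $w(g)<w(h)$ whenever $g<_{\lex}h$.
Let $f_1,f_2,\cdots:I\to\R$ be non-decreasing, with $f_j(w(g))=w(g+e_j)$ for all $j$ and $g$.
\begin{enumerate}
\item[(a)] The function $f_3$ is not concave, not convex, and not non-expansive.
\item[(b)] There is no $\tau\in(0,1)$ such that all the $f_j$ are of class $C^{1+\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{proposition}
\label{P1}
Let $V$ be an aggregator for a SWF satisfying AN and AWP, and let $\tau\in(0,1)$.
There are only finitely many $a\in Y$ for which $V_a$ is of class $C^{1+\tau}$, concave, convex, or non-expansive.
\end{proposition}

\begin{proof}
Otherwise one of the four properties holds along a strictly monotone sequence in $Y$.
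Take $(a_j)$ and $x$ from Theorem \ref{T1}.
If the sequence decreases, put $w(g)=W(\langle g\rangle,x)$ and $f_j=V_{a_j}$.
If it increases, put $w(g)=-W(\langle g\rangle,x)$ and $f_j(s)=-V_{a_j}(-s)$.
This reflection exchanges concavity and convexity and preserves the other two properties.
By AN and \eqref{E1}, $f_j(w(g))=w(g+e_j)$ in both cases, which contradicts Lemma \ref{L3}.
\end{proof}

\begin{remark}
\label{R1}
Non-expansiveness is the weak time perspective of \citet{koopmans1964}: postponing two streams never widens the welfare difference between them.
On an infinite domain, AN and AWP exclude an aggregator with this property in every welfare scale.
They also exclude every recursion $W(a,x)=u(a)+\beta(a)W(x)$ with $\beta\ge0$.
\end{remark}

\begin{remark}
\label{R2}
The proof of Theorem \ref{T1}(i) uses AWP only in \eqref{E4}, for streams all of whose entries lie below their common limit.
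On $Y=[0,1]$, it therefore remains valid if AWP is replaced by monotonicity and liminf-restricted dominance, which requires welfare to rise when one entry lying below the limit inferior is raised.
Hence every SWF satisfying the axioms of \citet[Proposition 1]{dubey2026b} contains a copy of leximin.
None has an aggregator with all $V_a$ of class $C^{1+\tau}$ for a common $\tau>0$.
\end{remark}

\subsection{SWF with a continuously differentiable aggregator}

Like \citet{dubey2026a}, we represent a lexicographic order by adding up weights over a countable family.
We choose weights that change very little when a generation is added.
This is the standard way to build differentiable actions on an interval; see \citet[Section 3]{kim2024}.

Let $Z_1,Z_2,\cdots$ be countable linearly ordered sets.
A \emph{profile} is an element of $\prod_iZ_i$, and a \emph{word} is a non-empty finite initial segment of a profile.
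Let $Q$ be the set of words.
Order words and profiles together by their first difference, with each word preceding its extensions.
Let $\mu:Q\to(0,\infty)$ be summable, and write $\mu(D)=\sum_{q\in D}\mu(q)$.
For a word or profile $p$, let $D(p)=\{q\in Q:q<p\}$.
For profiles,
\begin{equation}
\label{E6}
p<_{\lex}p'\quad\Longrightarrow\quad\mu(D(p))<\mu(D(p')),
\end{equation}
because the initial segment of $p'$ ending at the first difference lies in $D(p')\setminus D(p)$.

For $q\in Q$, put $\ell(q)=\mu(D(q))$ and $I_q=(\ell(q),\ell(q)+\mu(q))$.
These intervals are disjoint and ordered like $Q$.
Their union has full measure in $[0,\mu(Q)]$, so it is dense there.

A \emph{smooth step} is a non-decreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
Put $C_\psi=2\max\{\sup\psi',\sup|\psi''|\}$.
For an order-preserving bijection $\sigma$ of $Q$, define
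\begin{equation}
\label{E7}
r_\sigma(q)=\frac{\mu(\sigma q)}{\mu(q)}-1,\qquad
T_\sigma(w)=w+\sum_{q\in Q}r_\sigma(q)\,\mu(q)\,\psi\Big(\frac{w-\ell(q)}{\mu(q)}\Big)\quad(w\in\R).
\end{equation}

\begin{lemma}
\label{L4}
Suppose that $|r_\sigma(q)|\le\Omega(\mu(q))$ for all $q\in Q$, where $\Omega$ is a modulus.
\begin{enumerate}
\item[(a)] $T_\sigma(\mu(D))=\mu(\sigma D)$ for every downward closed set $D\subset Q$.
\item[(b)] $T_\sigma$ is continuously differentiable, and $|T_\sigma'(w)-T_\sigma'(w')|\le C_\psi\,\Omega(|w-w'|)$ for all $w,w'$.
\item[(c)] The smooth step $\psi$ can be chosen, depending on $\sigma$, so that $T_\sigma'>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

The next theorem shows that a modulus weaker than all H\"older moduli is attainable.
For regularity in $w$ alone, this phenomenon is that of \citet[Example 4.4]{kim2024}.
We obtain in addition joint differentiability, monotonicity in current utility, and bounds that are uniform over all utility levels.

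\begin{theorem}
\label{T2}
Let $Y$ be $\Z$-free, let $\varepsilon\in(0,1)$, and let $\Omega$ be a modulus with $\Omega(s)/s^{\tau}\to\infty$ as $s\downarrow0$ for every $\tau>0$.
There is a monotone, strongly anonymous, stationary SWF satisfying AWP that has an aggregator $V$ defined and continuously differentiable on $\R^2$, non-decreasing in $a$, and such that, for all $a,w,w'$,
\begin{equation}
\label{E8}
|V_a'(w)-1|\le\varepsilon,\qquad|V_a'(w)-V_a'(w')|\le\Omega(|w-w'|).
\end{equation}
\end{theorem}

\begin{proof}
If $Y$ is a singleton, take $W=0$ and $V(a,w)=w$.
Otherwise, let $c$ be a pivot and list $Y\setminus\{c\}$ as $z_1,z_2,\cdots$, with repetitions if necessary.
For $a\in Y$ and $x\in X$, put
\begin{equation*}
v_k(a)=\begin{cases}-\one_{\{a\le z_k\}},&z_k<c,\\ \phantom{-}\one_{\{a\ge z_k\}},&z_k>c,\end{cases}
\qquad p_k(x)=\sum_{t=1}^{\infty}v_k(x_t).
\end{equation*}
Take $Z_k=\Z\cup\{-\infty,\infty\}$ for all $k$, and define $W(x)=\mu(D(p(x)))$, with $\mu$ chosen below.

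\begin{itemize}
\item \textbf{Anonymity, monotonicity, and AWP.}
Permutations do not change $p(x)$.
Each $v_k$ is non-decreasing, so $x\ge y$ implies $p(x)\ge p(y)$, and $W$ is monotone by \eqref{E6}.
Suppose also that $x_t>y_t$ for all $t>N$.
If some $y_t$ with $t>N$ is below $c$, let $z_k$ be the least such value.
Then $\{t:x_t\le z_k\}$ is a finite proper subset of $\{t:y_t\le z_k\}$.
Otherwise $x_t>c$ for all $t>N$, and we let $z_k$ be the largest of these values.
Then $\{t:y_t\ge z_k\}$ is a finite proper subset of $\{t:x_t\ge z_k\}$.
In both cases $p_k(x)>p_k(y)$, so $W(x)>W(y)$.

\item \textbf{Interpolation between utility levels.}
By Lemma \ref{L1}, the jump of $v_k$ takes place across an open interval disjoint from $Y$.
Extend $v_k$ to a non-decreasing $C^\infty$ function on $\R$ that is constant on each side of a bounded such interval.
Let $U_1,U_2,\cdots$ be independent and uniform on $[0,1)$, and put $\xi_k(a)=\lfloor v_k(a)+U_k\rfloor$.
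Then $\xi(a)\in\{-1,0,1\}^{\N}$ is non-decreasing in $a$, and $\xi(a)=v(a)$ for $a\in Y$.

For $u\in\{-1,0,1\}^k$, let $\pi_{k,u}(a)$ be the probability that $\xi(a)$ begins with $u$.
It is a polynomial in $v_1(a),\cdots,v_k(a)$.
Hence it is smooth, and $B_k=\sum_u\sup|\pi_{k,u}'|$ is finite.

\item \textbf{The weights.}
Fix a smooth step with $\psi'\le2$.
For a word $q$ of length $k$, put
\begin{equation*}
\rho(q)=\max\big(\{N_k\}\cup\{|q_i|:q_i\text{ finite}\}\big),\qquad\mu(q)=\rho(q)^{-(k+1)},
\end{equation*}
where $N_k\ge2$.
There are $O(R^{k-1})$ words of length $k$ whose largest finite entry in absolute value is $R$.
So the total weight $\Lambda_k$ of the words of length $k$ is finite and tends to zero as $N_k\to\infty$.

Each $u\in\{-1,0,1\}^{\N}$ defines an order-preserving bijection $q\mapsto q+u$ of $Q$, where infinite entries stay fixed.
Denote the associated objects in \eqref{E7} by $r_u$ and $T_u$.
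Since $|\rho(q+u)-\rho(q)|\le1$, there is $C_k$, depending only on $k$, with
\begin{equation*}
|r_u(q)|\le C_k/\rho(q)=C_k\,\mu(q)^{1/(k+1)}.
\end{equation*}
Also $\mu(q)\le N_k^{-(k+1)}$.
By the assumption on $\Omega$, we can choose $N_k$ so large that, for all $u$ and all words $q$ of length $k$,
\begin{equation}
\label{E9}
(1+B_k)\Lambda_k\le2^{-k},\qquad|r_u(q)|\le\min\big\{2^{-k-1}\varepsilon,\ \Omega(\mu(q))/C_\psi\big\}.
\end{equation}

\item \textbf{The aggregator.}
Define $V(a,w)=\mathbb{E}\,T_{\xi(a)}(w)$.
For $a\in Y$ we have $p(a,x)=p(x)+v(a)$, so Lemma \ref{L4}(a) gives \eqref{E1}.

Let $R_{k,u}(w)$ be the part of the sum in \eqref{E7} that comes from words of length $k$.
It depends only on the first $k$ entries of $u$, and
\begin{equation*}
V(a,w)=w+\sum_{k=1}^{\infty}\ \sum_{u\in\{-1,0,1\}^k}\pi_{k,u}(a)R_{k,u}(w).
\end{equation*}
As in Lemma \ref{L4}, $R_{k,u}$ is continuously differentiable.
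By \eqref{E9} and the disjointness of the $I_q$, we have $|R_{k,u}|\le\Lambda_k$ and $|R_{k,u}'|\le2^{-k}\varepsilon$.
The $k$th term of the series and both of its partial derivatives are therefore bounded by $2^{-k}$, and $V$ is continuously differentiable on $\R^2$.
The bound on $R_{k,u}'$ gives the first inequality in \eqref{E8}, so $V_a$ is strictly increasing and $W$ is stationary.
Lemma \ref{L4}(b) gives the second inequality after taking expectations.

\item \textbf{Monotonicity in $a$.}
It suffices to show that $u\le u'$ implies $T_u\le T_{u'}$.
Both maps are strictly increasing, and they send $I_q$ onto $I_{q+u}$ and $I_{q+u'}$ respectively.
If $q+u=q+u'$, they agree at $\ell(q)$ and have the same derivative on $I_q$, so they agree on $I_q$.
Otherwise $I_{q+u}$ lies to the left of $I_{q+u'}$.
By density, $T_u\le T_{u'}$ on $[0,\mu(Q)]$.
Outside this interval both maps are the identity.\qedhere
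\end{itemize}
\end{proof}

\subsection{SWF with level-dependent H\"older exponents}

Proposition \ref{P1} allows every $V_a$ to have a H\"older continuous derivative, provided that the exponents tend to zero.
The next lemma shows that they may do so arbitrarily slowly.
For lexicographically arranged diffeomorphisms, the sum of the exponents is constrained \citep[Theorem B]{navas2013}, so we do not give each utility level its own priority.
We group the levels into bands, and use a criterion that is utilitarian within bands and lexicographic across them.

\begin{lemma}
\label{L5}
Let $Y$ be $\Z$-free, and let $\tau:Y\to[0,1)$ be such that $\{a:\tau(a)\ge\varepsilon\}$ is finite for every $\varepsilon>0$.
There is a monotone, strongly anonymous SWF satisfying AWP with an aggregator such that each $V_a:\R\to\R$ is of class $C^{1+\tau(a)}$ and has a positive derivative.
\end{lemma}

\begin{proof}
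See Appendix \ref{app}.
\end{proof}

We can now state the characterization.

\begin{theorem}
\label{T3}
Let $Y\subset\R$ be non-empty and let $\tau:Y\to[0,1)$.
The following are equivalent.
\begin{enumerate}
\item[(i)] Some SWF satisfying AN and AWP has an aggregator with $V_a$ of class $C^{1+\tau(a)}$ for every $a\in Y$.
\item[(ii)] $Y$ is $\Z$-free, and $\{a\in Y:\tau(a)\ge\varepsilon\}$ is finite for every $\varepsilon>0$.
\end{enumerate}
When they hold, the SWF can be chosen monotone, strongly anonymous, and stationary.
\end{theorem}

\begin{proof}
Necessity: AWP implies WP, so $Y$ is $\Z$-free by Lemma \ref{L2}.
If $\tau(a)\ge\varepsilon>0$, then $V_a$ is of class $C^{1+\varepsilon}$.
By Proposition \ref{P1}, this holds for only finitely many $a$.

Sufficiency: Apply Lemma \ref{L5}.
The resulting SWF is stationary because each $V_a$ is strictly increasing.
\end{proof}

\begin{corollary}
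\label{C1}
Fix one of the following properties: class $C^{1+\tau}$ for a given $\tau\in(0,1)$, class $C^2$, class $C^\infty$, concavity, convexity, non-expansiveness.
Some SWF satisfying AN and AWP has an aggregator in which every $V_a$ has this property if and only if $Y$ is finite.
\end{corollary}

\begin{proof}
Necessity follows from Proposition \ref{P1}.
If $Y$ is finite, $W(x)=\liminf_tx_t$ satisfies AN and AWP and has the aggregator $V(a,w)=w$.
\end{proof}

\subsection{SWF satisfying Weak Pareto}

The restriction to finite domains disappears under WP.
Like the SWF of \citet{dubey2011}, the one below uses only the extreme utilities of a stream.

\begin{proposition}
\label{P2}
Some SWF satisfying AN and WP has an aggregator with every $V_a$ of class $C^\infty$ if and only if $Y$ is $\Z$-free.
\end{proposition}

\begin{proof}
Necessity is Lemma \ref{L2}.
For sufficiency, let $c$ be a pivot.
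Put $\nu(x)=\min_tx_t$ if some $x_t$ is below $c$, and $\nu(x)=\max_tx_t$ otherwise.
These extrema exist by Lemma \ref{L1}, and $\nu$ satisfies AN.
Let $x_t>y_t$ for all $t$.
If some $x_t$ is below $c$, both values of $\nu$ are minima.
If no $y_t$ is below $c$, both are maxima.
In the remaining case $\nu(y)<c\le\nu(x)$.
So $\nu(x)>\nu(y)$ in all cases.

Let $E_a=\{b\in Y:b\ge a\}$ if $a<c$, and $E_a=\{b\in Y:c\le b\le a\}$ if $a\ge c$.
Then $\nu(a,x)=a$ if $\nu(x)\in E_a$, and $\nu(a,x)=\nu(x)$ otherwise.
List $Y$ as $z_1,z_2,\cdots$ and put $W=\Phi\circ\nu$, where
\begin{equation*}
\Phi(b)=\one_{\{b\ge c\}}+\sum_n2^{-n}\big(\one_{\{z_n<b\}}+\one_{\{z_n\le b\}}\big).
\end{equation*}
The map $\Phi$ is strictly increasing on $Y$, each of its values is isolated in $\Phi(Y)$, and $\Phi(b')-\Phi(b)\ge1$ when $b<c\le b'$.
So the closed convex hull $J_a$ of $\Phi(E_a)$ contains $\Phi(a)$ and has a neighborhood disjoint from $\Phi(Y\setminus E_a)$.

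Choose a $C^\infty$ function $\chi_a:\R\to[0,1]$ that equals $1$ on $J_a$, vanishes on $\Phi(Y\setminus E_a)$, is non-decreasing to the left of $J_a$, and is non-increasing to its right.
Then
\begin{equation*}
V_a(w)=w+\chi_a(w)\big(\Phi(a)-w\big)
\end{equation*}
satisfies \eqref{E1}, and $V_a'(w)=1-\chi_a(w)+\chi_a'(w)(\Phi(a)-w)\ge0$.
\end{proof}

\begin{remark}
\label{R3}
A stationary SWF satisfying AN and WP satisfies AWP.
Indeed, let $x\ge y$ with equality at finitely many dates.
Move these dates to the front by a finite permutation, apply WP to the remaining streams, and restore the common history by stationarity.
Hence Theorems \ref{T1} and \ref{T3} and Corollary \ref{C1} remain true with ``WP and stationarity'' in place of AWP.
On an infinite domain, a SWF as in Proposition \ref{P2} is therefore weakly stationary but never stationary.
\end{remark}

\section{Conclusion}
\label{sec:4}

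We have examined which recursive forms are open to a SWF satisfying anonymity and almost weak Pareto.
On an infinite domain, these axioms and weak stationarity force infinitely many tiers of absolute priority, given a suitable continuation stream.
Such tiers are compatible with a continuous discount factor, but not with one that has a common H\"older exponent.
Continuous differentiability of the aggregator thus leaves the admissible domains unchanged, while a second continuous derivative reduces them to the finite ones.
Table \ref{tab1} collects the results.

\begin{table}[!ht]
\centering
\caption{Domains on which an anonymous SWF exists}
\label{tab1}
\smallskip
{\small
\begin{tabular}{llll}
\toprule
Axiom & Requirement on every $V_a$ & Exactly when & Source\\
\midrule
WP & no aggregator required & $Y$ is $\Z$-free & \citet{dubey2011}\\
AWP & no aggregator required & $Y$ is $\Z$-free & \citet{dubey2026a}\\
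WP & $C^\infty$ & $Y$ is $\Z$-free & Proposition \ref{P2}\\
AWP & $C^1$ & $Y$ is $\Z$-free & Theorems \ref{T2} and \ref{T3}\\
AWP & $C^{1+\tau(a)}$, $0\le\tau(a)<1$ & $Y$ is $\Z$-free, $\tau\to0$ & Theorem \ref{T3}\\
AWP & $C^{1+\tau}$ ($\tau>0$), $C^2$, or $C^\infty$ & $Y$ is finite & Corollary \ref{C1}\\
AWP & concave or convex & $Y$ is finite & Corollary \ref{C1}\\
AWP & non-expansive & $Y$ is finite & Corollary \ref{C1}\\
\bottomrule
\end{tabular}}

\smallskip
{\footnotesize\emph{Note:} Each $V_a$ is non-decreasing. ``$\tau\to0$'' means that $\{a:\tau(a)\ge\varepsilon\}$ is finite for all $\varepsilon>0$.}
\end{table}

\clearpage
\appendix
\section{Proofs of Lemmas \ref{L3}, \ref{L4}, and \ref{L5}}
\label{app}

\subsection{Proof of Lemma \ref{L3}}

\begin{proof}
For $g\in G$ with $g_1=0$ and for $j\ge2$, put $w_j(g)=\lim_{i\to\infty}w(g+ie_j)$.
The lexicographic order gives
\begin{equation}
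\label{E10}
w(g)<w_j(g)\le w(g+e_k)\qquad\text{for }k<j.
\end{equation}
All these limits lie in $(w(0),w(e_1)]$, which is contained in the interior of $I$ because $w(e_1)<w(2e_1)$.
If $f_j$ is continuous on the interior of $I$, then $w_j(g)$ is a fixed point of $f_j$.

\medskip\noindent\textbf{Part (a).}
Each of the three properties would make $f_3$ continuous on the interior of $I$.
Then $p_n=w_3(ne_2)$, for $n=0,1,2$, are fixed points of $f_3$.
The point $s=w(e_2+e_3)$ satisfies $p_0<s<p_1<p_2$ and $f_3(s)>s$.
Hence $f_3(s)-f_3(p_0)>s-p_0$, which rules out non-expansiveness.
A concave or convex function with three zeros vanishes between them, whereas $f_3(s)-s>0$.
This rules out the other two properties.

\medskip\noindent\textbf{Part (b).}
Suppose that all the $f_j$ are of class $C^{1+\tau}$, and fix $d\in\N$ with $(d-1)\tau>1$.
We use the following observation twice.
\begin{itemize}
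\item[$(\dagger)$] Let $g^0,g^1,\cdots\in G$ satisfy $g^0_1=0$ and $g^{r+1}-g^r\in\{e_2,\cdots,e_{j-1}\}$ for all $r$.
Then $w(g^r)$ and $w_j(g^r)$ converge to the same interior point $p$ of $I$, and $f_j'(p)=1$.
\end{itemize}
Indeed, $w(g^r)<w_j(g^r)\le w(g^{r+1})<w(e_1)$ by \eqref{E10}.
So $p$ is the limit of a strictly increasing sequence of fixed points of $f_j$.

\emph{An interval without critical points.}
Apply $(\dagger)$ to $g^r=re_2$.
It gives $n\ge1$ such that $f_j'\ge1/2$ on $K=[w(ne_2),w_2(0)]$ for $3\le j\le d+2$.
Hence there is $C$ such that, for these $j$,
\begin{equation}
\label{E11}
|\log f_j'(s)-\log f_j'(t)|\le C|s-t|^{\tau}\qquad(s,t\in K).
\end{equation}
For $g=ne_2+\sum_{j=3}^{d+2}u_je_j$ with $u_j\in\N_0$, put $J(g)=[w(g),w_{d+3}(g)]$.
These intervals lie in $K$ and have disjoint interiors.
By continuity and monotonicity, $f_j(J(g))=J(g+e_j)$ for $3\le j\le d+2$.

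\emph{A path of short intervals.}
Start at $g^0=ne_2$, and move from $g^r$ to $g^r+e_j$, where $3\le j\le d+2$, with probability $(g^r_j+1)/(r+d)$.
Then $g^r$ is uniformly distributed over its $n_r=\binom{r+d-1}{d-1}$ possible values.
This follows by induction, since each possible value $g$ of $g^{r+1}$ has probability
\begin{equation*}
\sum_{j=3}^{d+2}\frac{g_j}{(r+d)\,n_r}=\frac{r+1}{(r+d)\,n_r}.
\end{equation*}
By Jensen's inequality, $\mathbb{E}\,|J(g^r)|^{\tau}\le(|K|/n_r)^{\tau}$, where $|\cdot|$ denotes length.
These bounds are summable because $(d-1)\tau>1$.
We may therefore fix a path with $S=\sum_r|J(g^r)|^{\tau}<\infty$.

\emph{The contradiction.}
Let $H_r:J(g^0)\to J(g^r)$ be the composition of the maps $f_j$ along the first $r$ steps of the path.
By the chain rule and \eqref{E11}, $H_r'(s)\le\exp(CS)\,H_r'(t)$ for all $s,t\in J(g^0)$.
For $i\in\N_0$, put
\begin{equation*}
\Delta_r(i)=w\big(g^r+(i+1)e_{d+3}\big)-w\big(g^r+ie_{d+3}\big)>0.
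\end{equation*}
The map $H_r$ sends $w(g^0+ie_{d+3})$ to $w(g^r+ie_{d+3})$.
So the mean value theorem gives
\begin{equation}
\label{E12}
\frac{\Delta_r(i)}{\Delta_r(0)}\le\exp(CS)\,\frac{\Delta_0(i)}{\Delta_0(0)}.
\end{equation}
It also shows that $\Delta_r(i+1)/\Delta_r(i)$ is a value of $f_{d+3}'$ on $J(g^r)$.
By $(\dagger)$ with $j=d+3$, this ratio tends to $1$ as $r\to\infty$.
Thus, for each fixed $i$, the left side of \eqref{E12} tends to $1$, and $\Delta_0(i)\ge\exp(-CS)\,\Delta_0(0)$.
This is impossible, since $\sum_i\Delta_0(i)=|J(g^0)|<\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{L4}}

\begin{proof}
The series in \eqref{E7} converges uniformly, since $\sum_q|\mu(\sigma q)-\mu(q)|\le2\mu(Q)$.
At $w=\mu(D)$, the factor involving $\psi$ equals $1$ for $q\in D$ and $0$ for $q\notin D$.
This proves (a).

The derivative of the term indexed by $q$ is $b_q(w)=r_\sigma(q)\,\psi'((w-\ell(q))/\mu(q))$.
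It is continuous and vanishes outside $I_q$.
For each $\delta>0$, only finitely many $q$ have $|r_\sigma(q)|>\delta$, because $\mu$ is summable and $|r_\sigma|\le\Omega(\mu)$.
As the $I_q$ are disjoint, $\sum_qb_q$ converges uniformly.
Hence $T_\sigma$ is continuously differentiable, with $T_\sigma'=1+\sum_qb_q$.
Since $\Omega$ is increasing and concave,
\begin{equation*}
|b_q(w)-b_q(w')|\le\tfrac12C_\psi\,\Omega(\mu(q))\min\Big\{1,\frac{|w-w'|}{\mu(q)}\Big\}\le\tfrac12C_\psi\,\Omega(|w-w'|).
\end{equation*}
At most two words contribute to $T_\sigma'(w)-T_\sigma'(w')$, and (b) follows.

Finally, every $r_\sigma(q)$ exceeds $-1$, and only finitely many are below $-1/2$.
So $\inf_qr_\sigma(q)>-1$.
Choosing $\psi$ with $\sup\psi'$ close enough to $1$ gives (c).
\end{proof}

\subsection{Proof of Lemma \ref{L5}}

\begin{proof}
The statement depends only on the order of $Y$, so we may assume that $Y\subset(0,1)$.
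Let $c$ be a pivot, and enumerate $Y$ without repetition as $z_1,z_2,\cdots$ (the list may be finite).
Replacing $\tau(z_i)$ by $\max\{\tau(z_i),2^{-i}\}$, we may assume that $\tau>0$.
Then $\tau$ attains its maximum, which is below one.
Choose positive numbers $\eta,\alpha_1,\alpha_2,\cdots$ with
\begin{equation*}
\alpha_1>\max\tau,\qquad\gamma=(1+\eta)\sum_j\alpha_j<1.
\end{equation*}
Let $\mathbb{D}$ be the set of dyadic rationals.
Since $\overline Y$ is countable, there is a strictly increasing map $\phi:\overline Y\to\mathbb{D}$.

\medskip\noindent\textbf{The reference level.}
Put $\kappa(x)=\liminf_tx_t$ if this number is below $c$, and $\kappa(x)=\limsup_tx_t$ otherwise.\footnote{For the limit inferior as the boundary of sensitivity under strong anonymity, see \citet{asheim2022}.}
The map $\kappa:X\to\overline Y$ is monotone and invariant under all permutations, and $\kappa(a,x)=\kappa(x)$.
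For $\lambda\in\overline Y$, let
\begin{equation*}
S_\lambda=\begin{cases}\{a\in Y:a<\lambda\},&\lambda<c,\\ Y\setminus\{c\},&\lambda=c,\\ \{a\in Y:a>\lambda\},&\lambda>c.\end{cases}
\end{equation*}
Choose $\infty=\delta_0>\delta_1>\cdots$, depending on $\lambda$ and tending to zero, such that $\tau(a)<\alpha_j$ whenever $a\in Y$ and $0<|a-\lambda|<\delta_{j-1}$.
This is possible because $\{a:\tau(a)\ge\alpha_j\}$ is finite, and is empty for $j=1$.
The $j$th \emph{band} of $\lambda$ is $\{a\in S_\lambda:\delta_j\le|a-\lambda|<\delta_{j-1}\}$.
A stream with $\kappa(x)=\lambda$ has only finitely many entries in each band of $\lambda$.
For $\lambda=c$, this holds because the stream converges to $c$.

\medskip\noindent\textbf{The SWF.}
Put $u^{\lambda}(a)=(\phi(a)-\phi(\lambda))\,e_j$ if $a$ lies in the $j$th band of $\lambda$, and $u^{\lambda}(a)=0$ if $a\notin S_\lambda$.
For $a\in S_\lambda$, the non-zero entry has the sign of $a-\lambda$, and levels farther from $\lambda$ lie in the same or an earlier band.
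Hence, for $a<b$ in $Y$,
\begin{equation}
\label{E13}
u^{\lambda}(a)\le_{\lex}u^{\lambda}(b),\quad\text{strictly if $a$ or $b$ belongs to $S_\lambda$.}
\end{equation}
Define
\begin{equation*}
p(x)=\Big(\kappa(x),\ \sum_{t}u^{\kappa(x)}(x_t)\Big)\in\overline Y\times\mathbb{D}^{\N},\qquad W(x)=\mu(D(p(x))),
\end{equation*}
with $\mu$ chosen below.
Each coordinate of the sum has finitely many non-zero terms, and $W$ is strongly anonymous.

Let $x\ge y$.
If $\kappa(x)>\kappa(y)$, then $W(x)>W(y)$ by \eqref{E6}.
Suppose that $\kappa(x)=\kappa(y)=\lambda$.
By \eqref{E13}, each vector $u^{\lambda}(x_t)-u^{\lambda}(y_t)$ is lexicographically non-negative.
If they are not all zero, consider the first coordinate at which one of them is non-zero.
All of them are non-negative there, so their sum is lexicographically positive and $W(x)>W(y)$.
If they are all zero, then $W(x)=W(y)$.
Thus $W$ is monotone.

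For AWP, suppose also that $x_t>y_t$ for all large $t$.
By \eqref{E13}, it suffices to find such a $t$ with $x_t$ or $y_t$ in $S_\lambda$.
This is immediate if $\lambda=c$.
If $\lambda<c$, then $\liminf_tx_t=\lambda$ and $Y$ has a gap just above $\lambda$.
So $x_t\le\lambda$ infinitely often, and $y_t<x_t\le\lambda$ for some $t$.
If $\lambda>c$, then in the same way $y_t\ge\lambda$ infinitely often, and $x_t>y_t\ge\lambda$ for some $t$.

\medskip\noindent\textbf{The weights.}
For $s\in\mathbb{D}$, let $\operatorname{den}(s)$ be its least positive denominator, and put $\|s\|=|s|+\operatorname{den}(s)^{1/\eta}\ge1$.
This function is even.
It is also subadditive, since $\operatorname{den}(s+s')\le\max\{\operatorname{den}(s),\operatorname{den}(s')\}$.
Hence
\begin{equation}
\label{E14}
\big|\,\|s'+s\|-\|s'\|\,\big|\le\|s\|.
\end{equation}
For $R\ge1$, every $s$ with $\|s\|\le R$ lies in $[-R,R]$ and is a multiple of $2^{-i}$, where $2^i$ is the largest power of two not exceeding $R^{\eta}$.
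There are therefore at most $3R^{1+\eta}$ such numbers.

The words have the form $q=(\lambda,q_1,\cdots,q_k)$ with $k\ge0$.
Those with given $\lambda$ and $k$ form a \emph{layer}.
Enumerate the layers.
On the $n$th layer, put
\begin{equation*}
\rho(q)=\max\big\{N_n,\|q_1\|^{1/\alpha_1},\cdots,\|q_k\|^{1/\alpha_k}\big\},\qquad\mu(q)=1/\rho(q),
\end{equation*}
where $N_n\ge1$.
At most $3^kR^{\gamma}$ words of the layer have $\rho(q)\le R$.
Since $\gamma<1$, summing over the ranges $2^i\le\rho<2^{i+1}$ shows that the layer has finite weight.
By dominated convergence, this weight tends to zero as $N_n\to\infty$.

For $a\in Y$, let $\sigma_a$ keep the initial entry $\lambda$ of a word or profile and add $u^{\lambda}(a)$ to its remaining entries.
This is an order-preserving bijection, and $p(a,x)=\sigma_ap(x)$.
On the $n$th layer, $r_{\sigma_a}$ vanishes unless $a$ lies in the $j$th band of $\lambda$ for some $j\le k$.
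In that case put $s=\phi(a)-\phi(\lambda)$ and $\theta=(\rho(\sigma_aq)/\rho(q))^{\alpha_j}$.
The number $\rho(q)^{\alpha_j}$ is the maximum of $\|q_j\|$ and a number that is at least one and does not depend on $q_j$.
So \eqref{E14} gives
\begin{equation*}
|\theta-1|\le\|s\|\,\mu(q)^{\alpha_j},\qquad\theta\ge\frac{1}{1+\|s\|}.
\end{equation*}
Now $r_{\sigma_a}(q)=\theta^{-1/\alpha_j}-1$, and $\theta\mapsto\theta^{-1/\alpha_j}$ is Lipschitz on $[1/(1+\|s\|),\infty)$.
Hence there is a constant $C(a,\lambda)$, independent of $N_n$, with
\begin{equation}
\label{E15}
|r_{\sigma_a}(q)|\le C(a,\lambda)\,\mu(q)^{\alpha_j}\le C(a,\lambda)\,N_n^{-(\alpha_j-\tau(a))}\,\mu(q)^{\tau(a)}.
\end{equation}
Here $\alpha_j>\tau(a)$ by the choice of the bands.
Choose $N_n$ so large that the $n$th layer has weight at most $2^{-n}$ and that $|r_{\sigma_a}|\le\mu^{\tau(a)}$ on this layer for every $a=z_i$ with $i\le n$.

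\medskip\noindent\textbf{The aggregator.}
For fixed $a$, the last bound holds on all but finitely many layers, and \eqref{E15} covers the others.
So there is $C_a>0$ with $|r_{\sigma_a}(q)|\le C_a\,\mu(q)^{\tau(a)}$ for all words $q$.
Apply Lemma \ref{L4} with the modulus $\Omega(s)=C_as^{\tau(a)}$, choosing $\psi$ as in part (c), and put $V_a=T_{\sigma_a}$.
Then $V_a$ is of class $C^{1+\tau(a)}$, its derivative is positive, and
\begin{equation*}
V_a(W(x))=\mu\big(\sigma_aD(p(x))\big)=\mu\big(D(p(a,x))\big)=W(a,x).\qedhere
\end{equation*}
\end{proof}

\clearpage
\end{document}
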